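# SHARP CONVERGENCE ORDERS OF THE MULTIPLICATIVE BARRIER FUNCTION METHOD FOR DEGENERATE CONVEX PROGRAMS OF CLASS C²

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\quad i=1,\dots,m, \tag{1}$$

in which $f,-g_1,\dots,-g_m$ are convex functions of class $C^2$ on $R^n$. We write $X$ for the feasible set, $\operatorname{Int}X=\{x\mid g(x)>0\}$, $\mu^*$ for the optimum value and $X^*$ for the solution set. Throughout the paper:

a) there is a point $\tilde x\in\operatorname{Int}X$; b) $X^*$ is nonempty and bounded; c) $\inf_{R^n}f<\mu^*$.

Condition c) says that deleting the constraints changes the optimum value. It can always be arranged by minimizing a new variable $t$ under the additional constraint $t-f(x)\ge0$.

Dumitru and Luban [4] extended the multiplicative barrier function of Iri and Imai [8] to problem (1) with unknown $\mu^*$. For $\mu<\mu^*$ they minimize over $\operatorname{Int}X$ one of the functions

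$$\Phi(x,\mu)=(f(x)-\mu)^p\prod_{i=1}^m g_i(x)^{-q},\qquad \psi(x,\mu)=(f(x)-\mu)^p\sum_{i=1}^m g_i(x)^{-q}.$$

Put $\theta=mq/p$ for $\Phi$ and $\theta=q/p$ for $\psi$. Their main result [4, Propositions 6 and 7] is that a minimizer $x$ yields a dual feasible point, and that

$$\mu^+:=\mu+(1-\theta)(f(x)-\mu)\le\mu^*,\qquad f(x)-\mu^*\le\frac{\theta}{1-\theta}(\mu^*-\mu). \tag{2}$$

Replacing $\mu$ by $\mu^+$ and repeating gives linear convergence.

Later work includes the linear rate of Zhang [19] under harmonic convexity and the value estimation scheme of Lam, Li and Zhang [9]. The update in (2) can be read as a Newton step on a convex value function, as in Dinkelbach's method [16, 17] and in level-set methods [1]. That viewpoint gives superlinear convergence at a simple root, but no order unless the value function is regular. The classical higher-order results, namely extrapolation along barrier trajectories [5] and the quadratic rate of exterior methods with value estimates [10], assume second-order sufficiency, independent active gradients and strict complementarity. Superlinear interior-point methods for conic problems rely on sharpness-type conditions [14] or on the ramification of an algebraic central path [13]. They count Newton-type steps, so their results are not comparable with ours.

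We show that for $\psi$ none of these regularity conditions is needed. Let $p>q>0$ be fixed and $\omega=2(q+1)/(q+2)$. Under a), b), c) alone we prove

$$\mu^*-\mu^+\le C(\mu^*-\mu)^{\omega},\qquad f(\hat x)-\mu^*\le C(\mu^*-\mu)^{\omega}, \tag{3}$$

where $\hat x$ is a feasible point obtained from $x$ by one quadratic program and an explicit restoration step (Propositions 3 and 4). So the unchanged iteration of [4] has order at least $\omega$, which tends to 2 as $q$ grows, and this order is attained. A modified $C^2$ barrier function gives order 2 under the same assumptions (Proposition 5), and no deterministic rule for choosing $\mu$ has a higher order on the whole class (Proposition 8). We know of no earlier barrier estimate like (3) whose exponent exceeds 1 and is the same for all problems of this class.

We count unconstrained minimizations, not arithmetic operations, and $C$ depends on the problem. In this count any rate can be forced by decreasing a barrier parameter quickly, at the price of working ever closer to the boundary. The estimates (3) are of a different kind: they obtain accuracy $\varepsilon$ from a minimizer whose smallest slack is still of order $\varepsilon^{1/\omega}$.

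**2. Basic theorems.** Let $L(x,u)=f(x)-u\cdot g(x)$ and let $U^*$ be the set of $u\ge0$ with $L(\cdot,u)\ge\mu^*$ on $R^n$. By a), $U^*$ is nonempty and compact, and for each $x^*\in X^*$ the Kuhn–Tucker theorem gives

$$U^*=\{u\ge0\mid \nabla_xL(x^*,u)=0,\ u\cdot g(x^*)=0\}. \tag{4}$$

By c), $0\notin U^*$.

As in Barbara and Crouzeix [3], we describe barriers by concave gauges. Here a *gauge* is a positive, concave, positively homogeneous $C^1$ function $\Gamma$ on $\{b\in R^m\mid b>0\}$ that tends to 0 at every boundary point. For $u\ge0$ put $\Gamma^\circ(u)=\inf_{b>0}u\cdot b/\Gamma(b)$. We have $\Gamma(b')\le\nabla\Gamma(b)\cdot b'$, with equality for $b'=b$. Hence $\nabla\Gamma\ge0$ and

$$u\cdot b\ge\Gamma^\circ(u)\Gamma(b),\qquad \Gamma^\circ(\nabla\Gamma(b))=1. \tag{5}$$

For $0<\theta<1$ and $\mu<\mu^*$ define on $\operatorname{Int}X$

$$V(x,\mu)=(f(x)-\mu)/\Gamma(g(x))^{\theta}.$$

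The function $V^{1/(1-\theta)}$ is convex in $x$. Indeed, for $a>1$ the function $t^as^{1-a}$ of $t,s>0$ is convex, increasing in $t$ and decreasing in $s$. The geometric mean gives $V^p=\Phi$, and $\Gamma_q(b)=(\sum b_i^{-q})^{-1/q}$ gives $V^p=\psi$.

Fix $\mu^0<\mu^*$. For $\mu\in[\mu^0,\mu^*)$ and any minimizer $x$ of $V(\cdot,\mu)$ we write

$$\Delta=f(x)-\mu,\quad s=\Gamma(g(x)),\quad \lambda=\theta\Delta/s,\quad u=\lambda\nabla\Gamma(g(x)), \tag{6}$$

$$e=\mu^*-\mu,\qquad e^+=\mu^*-\mu^+,\qquad \lambda^*=\sup_{U^*}\Gamma^\circ .$$

The letters $C,c$ denote positive constants that may change from line to line. They do not depend on $\mu$ or on the choice of the minimizer.

**Proposition 1.** *A minimizer $x$ exists, and $x,u,\lambda$ are bounded uniformly in $\mu$. Moreover*

$$\mu^+=\min_zL(z,u),\qquad e\le\Delta\le e/(1-\theta),\qquad 0\le e^+\le\theta e, \tag{7}$$

$$\lambda^*s\le f(x)-\mu^*=\lambda s-e^+,\qquad\text{hence}\qquad e^+\le(\lambda-\lambda^*)s. \tag{8}$$

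*If $\lambda^*>0$, then $ce\le s\le Ce$.*

*Proof.* By b) and convexity, $f$ grows at least linearly on $X$, while $\Gamma(g)$ grows at most linearly. Also $f-\mu\ge e>0$ on $X$. Thus $V$ tends to $+\infty$ at infinity and at the boundary, and a minimizer exists.

Stationarity means $\nabla f(x)=\sum u_i\nabla g_i(x)$. So $x$ minimizes $L(\cdot,u)$, and the minimum is $f(x)-\lambda s=\mu^+$. Weak duality gives $\mu^+\le\mu^*$. The rest of (7) follows from $e^+=e-(1-\theta)\Delta$ and $\Delta\ge e$.

By (7), $f(x)$ is bounded, and so is $x$. The inequality $u\cdot g(\tilde x)\le f(\tilde x)-\mu^0$ bounds $u$, and hence $\lambda=\Gamma^\circ(u)$.

For $u^*\in U^*$, (5) gives $f(x)-\mu^*\ge u^*\cdot g(x)\ge\Gamma^\circ(u^*)s$. This proves (8). Finally $s=\theta\Delta/\lambda$ and $\lambda^*\le\lambda\le C$. ∎

The relations (7) are those of [4]. We shall estimate $\lambda-\lambda^*$ in (8) by a power of $e^+$ itself.

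We use Hoffman's theorem [6]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear relations. Its use for dual error bounds is standard, see [11].

**Proposition 2.** *Fix $x^*\in X^*$ and $D>0$. Suppose that $u\ge0$, $0\le\delta\le1$ and $L(z,u)\ge\mu^*-\delta$ whenever $\|z-x^*\|\le D$. Then*

$$\|u\|\le C,\qquad u\cdot g(x^*)\le\delta,\qquad \operatorname{dist}(u,U^*)\le C\sqrt\delta,$$

*with $C$ independent of $u$ and $\delta$. If $f$ and all $g_i$ are affine, then $\operatorname{dist}(u,U^*)\le C\delta$.*

*Proof.* The ball contains a point of $\operatorname{Int}X$, which gives the bound on $u$. The choice $z=x^*$ gives the second inequality. A step of length $t\in(0,D]$ from $x^*$ against the gradient of $L(\cdot,u)$ gives

$$\mu^*-\delta\le\mu^*-t\|\nabla_xL(x^*,u)\|+Ct^2 .$$

Take $t=D\sqrt\delta$, or let $t\to0$ if $\delta=0$. Then $\|\nabla_xL(x^*,u)\|\le C\sqrt\delta$. For affine data the term $Ct^2$ is absent, and $t=D$ gives the bound $\delta/D$. Now apply Hoffman's theorem to (4). ∎

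**3. The order of convergence for the sum type barrier function.** In this section and the next, $\Gamma=\Gamma_q$ and $\theta=q/p$ with $p>q>0$. Put $r=q/(q+1)$ and $N(u)=\sum u_i^r$. Differentiation and Hölder's inequality give

$$u_i=\lambda\,(s/g_i(x))^{q+1},\qquad \Gamma_q^\circ=N^{1/r}. \tag{9}$$

Hence $\lambda^*>0$. Also $s\le\min_i g_i(x)\le m^{1/q}s$, so $s$ measures the smallest slack.

The strictly concave function $N$ has a unique maximizer $\bar u$ on $U^*$. Let $P$ be the set of indices $i$ such that $u_i^*>0$ for some $u^*\in U^*$. Then

$$\bar u_i>0\quad\text{for all } i\in P. \tag{10}$$

Otherwise a step of size $t$ from $\bar u$ towards such a $u^*$ would gain $ct^r$ in the $i$-th term of $N$ and lose only $O(t)$ in the others. Dual limits of this kind are familiar for barrier methods [2].

**Proposition 3.** *Let $\omega=2(q+1)/(q+2)$. For all $\mu\in[\mu^0,\mu^*)$,*

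$$e^+\le(\lambda-\lambda^*)s\le Cs^\omega\le C'e^\omega,\qquad \|u-\bar u\|\le C(e^+)^{r/4}. \tag{11}$$

*If some $x^*\in X^*$ and $u^*\in U^*$ satisfy $u^*+g(x^*)>0$, then (11) holds with $\omega=\min\{2,q+1\}$. If $f$ and all $g_i$ are affine, it holds with $\omega=q+1$.*

*Proof.* We first treat $\mu$ close to $\mu^*$. Let $\hat u$ be the point of $U^*$ nearest to $u$, and $\rho=\|u-\hat u\|$. By (7), Proposition 2 applies with $\delta=e^+$. Thus $\rho\le C\sqrt{e^+}$, and $\rho\le Ce^+$ for affine data.

By (8) we have $\lambda\ge\lambda^*$. Since $|a^r-b^r|\le|a-b|^r$ for $a,b\ge0$,

$$N(\bar u)\le N(u)\le N(\hat u)+m\rho^r\le N(\bar u)+m\rho^r. \tag{12}$$

The function $t^{1/r}$ is Lipschitz on bounded intervals, so $\lambda-\lambda^*\le C\rho^r$. Therefore

$$\lambda-\lambda^*\le C(e^+)^\gamma, \tag{13}$$

with $\gamma=r/2$ in general and $\gamma=r$ for affine data.

Put $Z=(\lambda-\lambda^*)s$. As $e^+\le Z$, (13) gives $Z\le CsZ^\gamma$, that is, $Z\le(Cs)^{1/(1-\gamma)}$. The two values of $\gamma$ give the exponents $2(q+1)/(q+2)$ and $q+1$.

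The function $N$ is strongly concave on bounded convex subsets of $R^m_+$. So (12) yields

$$c\|\hat u-\bar u\|^2\le N(\bar u)-N(\hat u)\le m\rho^r,$$

and the estimate of $\|u-\bar u\|$ follows.

Suppose now that $u^*+g(x^*)>0$. For $i\notin P$ we have $g_i(x^*)>0$, so $u_i\le Ce^+$ by Proposition 2. For $i\in P$, both $u_i$ and $\hat u_i$ tend to $\bar u_i>0$, so $|u_i^r-\hat u_i^r|\le C\rho$. Thus (13) holds with $\gamma=\min\{1/2,r\}$, which gives the exponent $\min\{2,q+1\}$.

Finally, if $e$ is bounded away from zero, so is $s$, and the first chain in (11) holds after enlarging $C$. So does the second estimate: the argument above gives it whenever $e^+\le1$, and $u$ is bounded. ∎

Now take $\mu^{k+1}=(\mu^k)^+$ for as long as $\mu^k<\mu^*$, and attach the index $k$ to the quantities (6).

**Corollary 1.** *Either $\mu^k=\mu^*$ for some $k$, or $\mu^k$ increases to $\mu^*$ and*

$$\mu^*-\mu^{k+1}\le C(\mu^*-\mu^k)^\omega,\qquad f(x^{k+1})-\mu^*\le C(f(x^k)-\mu^*)^\omega .$$

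*In the latter case $u^k\to\bar u$ with R-order at least $\omega$, and $f(x^k)-\mu^k\le\varepsilon$ after $\log_\omega\ln(1/\varepsilon)+O(1)$ minimizations.*

*Proof.* By (7), $e_k\to0$, and (11) gives $e_{k+1}\le Ce_k^\omega$. Moreover

$$f(x^k)-\mu^*=\frac{\theta e_k-e_{k+1}}{1-\theta}\sim\frac{\theta}{1-\theta}\,e_k. \tag{14}$$

The assertions follow from (7), (11) and (14). ∎

**4. A feasible point of the same accuracy.** By (14), the second estimate in (2) is asymptotically an equality. To improve it we must move away from $x$.

Let $\sigma=\min_ig_i(\tilde x)$. For $z\in R^n$ put

$$v(z)=\max\{0,-\min_ig_i(z)\},\qquad T(z)=z+\frac{v(z)}{v(z)+\sigma}(\tilde x-z).$$

Concavity gives $T(z)\in X$, and $\|T(z)-z\|\le Cv(z)$ on bounded sets.

Let $\hat d$ be the step of Pshenichnyi's linearization method [15] at $x$, that is, the solution of

$$\min\{\nabla f(x)\cdot d+\tfrac12\|d\|^2\mid g_i(x)+\nabla g_i(x)\cdot d\ge0,\ i=1,\dots,m\}. \tag{15}$$

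Put $\hat x=T(x+\hat d)$. Computing $\hat x$ requires no knowledge of the active set or of a curvature bound.

**Proposition 4.** *With $\omega$ as in Proposition 3, the point $\hat x$ is feasible, and for all $\mu\in[\mu^0,\mu^*)$*

$$\mu^+\le\mu^*\le f(\hat x)\le\mu^++Cs^{\min\{\omega,2\}}.$$

*Proof.* Since $d=0$ is feasible in (15), $\|\hat d\|\le2\|\nabla f(x)\|$. So $\hat x$ is bounded, and we may suppose that $\mu$ is close to $\mu^*$. Put $\delta=s^{\min\{\omega,2\}}$, so that $s^2\le\delta\le s$.

We first find a feasible point within distance $Cs$ of $x$ whose error is at most $C\delta$. The point $x$ itself may be much farther than $Cs$ from $X^*$.

Fix $x^*\in X^*$. For $i\in P$ we have $g_i(x^*)=0$, so the functions

$$B_0(z)=f(z)-\mu^*-\nabla f(x^*)\cdot(z-x^*),\qquad B_i(z)=\nabla g_i(x^*)\cdot(z-x^*)-g_i(z),\quad i\in P,$$

are nonnegative. Since $\nabla f(x^*)=\sum_{P}\bar u_i\nabla g_i(x^*)$, relations (5), (8) and (11) give

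$$B_0(x)+\sum_{i\in P}\bar u_iB_i(x)=f(x)-\mu^*-\bar u\cdot g(x)\le(\lambda-\lambda^*)s\le C\delta .$$

By (10), each $B_i(x)$ with $i\in P\cup\{0\}$ is at most $C\delta$. Also $\bar u\cdot g(x)\le f(x)-\mu^*\le Cs$, so $0<g_i(x)\le Cs$ for $i\in P$. It follows that

$$|\nabla g_i(x^*)\cdot(x-x^*)|\le Cs,\qquad i\in P.$$

Let $E$ be the span of the vectors $\nabla g_i(x^*)$, $i\in P$, and let $d$ be the orthogonal projection of $x^*-x$ on $E$. The last estimate gives $\|d\|\le Cs$. Nonnegativity and Taylor's formula yield

$$B_i(x+d)\le B_i(x+d)+B_i(x-d)\le2B_i(x)+C\|d\|^2\le C\delta,\qquad i\in P\cup\{0\}.$$

The vector $x+d-x^*$ is orthogonal to $E$, and $E$ contains $\nabla f(x^*)$. Hence

$$f(x+d)\le\mu^*+C\delta,\qquad g_i(x+d)\ge-C\delta\quad(i\in P).$$

For $i\notin P$, (11) gives $u_i\to0$ as $\mu\to\mu^*$, and then (9) gives $g_i(x)/s\to\infty$. Thus $g_i(x+d)\ge g_i(x)-Cs>0$. Consequently $z=T(x+d)$ satisfies

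$$z\in X,\qquad\|z-x\|\le Cs,\qquad f(z)\le\mu^*+C\delta .$$

We now compare $\hat d$ with $z-x$, which is feasible in (15) by concavity. Convexity of $f$ gives

$$f(x)+\nabla f(x)\cdot\hat d+\tfrac12\|\hat d\|^2\le f(z)+\tfrac12\|z-x\|^2\le\mu^*+C\delta .$$

In the other direction, $\nabla f(x)=\sum u_i\nabla g_i(x)$ and the constraints of (15) give

$$f(x)+\nabla f(x)\cdot\hat d\ge f(x)-u\cdot g(x)=\mu^+\ge\mu^*-C\delta .$$

Therefore $\|\hat d\|^2\le C\delta$. By Taylor's formula, $f(x+\hat d)\le\mu^*+C\delta$ and $v(x+\hat d)\le C\delta$. Applying $T$ changes $f$ by at most $C\delta$. Since $e^+\le C\delta$, the proof is complete. ∎

The result carries over to the classical inverse barrier function [5].

**Corollary 2.** *For $0<\tau\le1$ let $x$ minimize $f+\tau\sum g_i^{-q}$ on $\operatorname{Int}X$, and put $u_i=q\tau g_i(x)^{-q-1}$. The duality gap $f(x)-L(x,u)$ has the exact order $\tau^{1/(q+1)}$, whereas*

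$$L(x,u)\le\mu^*\le f(\hat x)\le L(x,u)+C\tau^{2/(q+2)}.$$

*Proof.* Put $\mu=f(x)-u\cdot g(x)/\theta$. Then $\mu<L(x,u)\le\mu^*$. Comparing the barrier values at $x$ and $\tilde x$ bounds $u\cdot g(x)$, so $\mu\ge\mu^0$ for a suitable fixed $\mu^0$.

The vector $u$ agrees with (6), with $\lambda=q\tau s^{-q-1}$. So $x$ is a stationary point of $V(\cdot,\mu)$, and hence a minimizer. Since $\lambda^*\le\lambda\le C$, both $s$ and the gap $\lambda s$ have the exact order $\tau^{1/(q+1)}$. Apply Proposition 4. ∎

**5. A barrier function with quadratic convergence.** The order in Proposition 3 falls short of 2 because $\Gamma_q^\circ$ is not Lipschitz. We remove this defect by a gauge that ignores large slacks.

Let $\varphi(t)=\max\{0,2-t\}^3$. For $b>0$ define $\Gamma_*(b)$ as the solution $s>0$ of

$$\sum_{i=1}^m\varphi(b_i/s)=1 .$$

The left side vanishes for $s\le\frac12\min b_i$. Beyond that point it has a positive derivative, and it is at least 1 at $s=\min b_i$. So $\Gamma_*$ is well defined, homogeneous and of class $C^2$, and $\frac12\min b_i<\Gamma_*(b)\le\min b_i$.

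The set $\{\Gamma_*\ge1\}=\{b\mid\sum\varphi(b_i)\le1\}$ is convex. Together with homogeneity, this shows that $\Gamma_*$ is concave. Thus $\Gamma_*$ is a gauge.

**Proposition 5.** *Let $\Gamma=\Gamma_*$ and $0<\theta<1$. Then $e^+\le Ce^2$ for all $\mu\in[\mu^0,\mu^*)$. If $f$ and all $g_i$ are affine, the iteration reaches $\mu^*$ and a point of $U^*$ after finitely many minimizations.*

*Proof.* If $\sum\varphi(b_i)\le1$, then all $b_i\ge1$. Replacing $b_i$ by $\min\{b_i,2\}$ leaves the sum unchanged. Hence

$$\Gamma_*^\circ(u)=\min\{u\cdot b\mid b\in[1,2]^m,\ \textstyle\sum\varphi(b_i)\le1\}.$$

This function is Lipschitz and is at least $\sum u_i$. So $\lambda^*>0$ and $\lambda-\lambda^*\le C\operatorname{dist}(u,U^*)$.

For small $e$, (8) and Proposition 2 now give $e^+\le Ce\sqrt{e^+}$, that is, $e^+\le C^2e^2$. For other values of $e$ use $e^+\le\theta e$.

For affine data we obtain $e^+\le Ce\,e^+$, which forces $e^+=0$ as soon as $Ce<1$. By (7) this stage is reached, and then $u\in U^*$. ∎

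Exact minimization is not needed for these orders. Let $(\Gamma,\omega)$ be either $(\Gamma_q,\,2(q+1)/(q+2))$ or $(\Gamma_*,2)$. Suppose that we know a number $R$ with $\|x^*\|<R$ for some $x^*\in X^*$.

**Algorithm**

STEP 0. Choose $\mu^0<\mu^*$ and $\varepsilon>0$. Set $k:=0$.

STEP 1. Minimize $V(\cdot,\mu^k)$ until a point $x^k\in\operatorname{Int}X$ is found for which the quantities (6) satisfy

$$(\|x^k\|+R)\,\|\nabla_xL(x^k,u^k)\|\le\eta_k:=\min\{(1-\theta)\Delta_k/4,\ \Delta_k^\omega\}.$$

STEP 2. If $\Delta_k\le\varepsilon$, STOP.

STEP 3. Set $\mu^{k+1}:=\mu^k+(1-\theta)\Delta_k-2\eta_k$ and $k:=k+1$. Return to STEP 1.

By continuity, the test in Step 1 holds in a neighbourhood of every minimizer.

**Proposition 6.** *The algorithm keeps $\mu^k<\mu^*$, and*

$$e_k\le\Delta_k\le\frac{2e_k}{1-\theta},\qquad e_{k+1}\le\min\Big\{\frac{1+\theta}2\,e_k,\ Ce_k^\omega\Big\}.$$

*Proof.* Suppose that $\mu^k<\mu^*$. By convexity and the test, for $\|z\|\le R$,

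$$L(z,u^k)\ge L(x^k,u^k)-\eta_k=\mu^{k+1}+\eta_k .$$

The choice $z=x^*$ gives $\mu^{k+1}<\mu^*$. Since $\mu^{k+1}-\mu^k\ge(1-\theta)\Delta_k/2$ and $\Delta_k\ge e_k$, the linear estimates follow.

For large $k$, Proposition 2 applies with $\delta=e_{k+1}$ and $D=R-\|x^*\|$. The continuity estimates for $\Gamma^\circ$ used above then give $\lambda_k-\lambda^*\le Ce_{k+1}^{1-1/\omega}$.

The inequality $\lambda^*s_k\le f(x^k)-\mu^*$ holds at every interior point. So $s_k\le Ce_k$, and

$$e_{k+1}\le(\lambda_k-\lambda^*)s_k+2\eta_k\le Ce_k\,e_{k+1}^{1-1/\omega}+Ce_k^\omega .$$

One of the two terms on the right is at least $e_{k+1}/2$. In either case $e_{k+1}\le Ce_k^\omega$. ∎

**6. On the product type functions and on other choices of μ.** The paper [4] also considers Huard's method of centres [7]. It maximizes $(\mu-f)^p\prod g_i^q$ over $\operatorname{Int}X$ for an upper bound $\mu>\mu^*$, and takes the resulting value of $f$ as the next bound. Linear rates for this method are classical [12]. The following lower estimates separate both product type functions from $\psi$.

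**Proposition 7.** *(i) If $g_i(x^*)>0$ for some $i$ and some $x^*\in X^*$, then the function $\Phi$, with $p>mq>0$, gives $e^+\ge ce$.*

*(ii) For $p,q>0$ and $\mu>\mu^*$ in a bounded interval, Huard's centre $x$ satisfies $f(x)-\mu^*\ge c(\mu-\mu^*)$.*

*Proof.* (i) Here $u_i=\theta\Delta/(mg_i(x))\ge ce$, because $x$ is bounded. Moreover $e^+\ge u_ig_i(x^*)$.

(ii) The centre minimizes $L(\cdot,u)$ for $u_i=q(\mu-f(x))/(pg_i(x))$. The minimum value $f(x)-mq(\mu-f(x))/p$ is bounded below. Evaluating $L(\cdot,u)$ at $\tilde x$ shows that $u$ is bounded.

Choose $u^*\in U^*$ and $i$ with $u_i^*>0$. Then $f(x)-\mu^*\ge u_i^*g_i(x)\ge c(\mu-f(x))$, which is equivalent to the assertion. ∎

We next allow arbitrary choices of $\mu$. Take $n=m=1$ and $g(x)=x$, so that all gauges are proportional, and fix $\theta\in(0,1)$. A *rule* chooses each $\mu^k$ deterministically from the earlier answers. The answer to $\mu^k$ is

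- the minimizer $x^k>0$ of $(f(x)-\mu^k)/x^\theta$, if $\mu^k<\mu^*$;
- the maximizer $x^k>0$ of $(\mu^k-f(x))x^\theta$, if $\mu^k>\mu^*$;

together with the germ of $f$ at $x^k$. The proof below is an adversary argument of the kind used for scalar root finding, see [18].

**Proposition 8.** *For every rule there is a convex $f\in C^2(R)$ satisfying a), b), c) such that, for all $k$,*

$$|\mu^k-\mu^*|\ge\exp(-C2^k),\qquad f(x^k)-\mu^*\ge\exp(-C2^k),$$

*where $C$ depends only on $\theta$. So no rule has R-order greater than 2 on all these problems.*

*Proof.* Put $t_0=1$, $\delta_k=2^{-k-5}t_k^2$ and $t_{k+1}=\theta\delta_k/4$. The sequence $t_k$ decreases, and $\ln(1/t_{k+1})\le C2^k$.

Starting from $f_0(x)=x$ on $[0,\infty)$, we define

$$f_{k+1}(x)=\begin{cases}f_k(x)&\text{if }\mu^k\ge f_k(0)+\delta_k,\\ f_k(x)+2\delta_k\max\{0,1-x/t_k\}^3&\text{otherwise,}\end{cases}$$

and answer $\mu^k$ as if the objective were $f_{k+1}$.

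The added terms are convex, nonnegative and nonincreasing. Their first and second derivatives are bounded in absolute value by $6\cdot2^{-k-5}$ and $12\cdot2^{-k-5}$. So the $f_k$ converge to a convex $C^2$ function $f$, and all these functions have slopes in $[1/2,1]$. Extend $f$ to $x<0$ by its Taylor polynomial of degree two at 0. Then a), b), c) hold and $\mu^*=f(0)$.

In the first case the answer $x=x^k$ satisfies

$$x\ge xf_{k+1}'(x)=\theta(\mu^k-f_{k+1}(x))\ge\theta(\delta_k-x).$$

In the second case $f_{k+1}(0)>\mu^k+\delta_k$, and

$$x\ge xf_{k+1}'(x)=\theta(f_{k+1}(x)-\mu^k)\ge\theta\delta_k.$$

In both cases $x^k\ge2t_{k+1}$. All later terms vanish on $[t_{k+1},\infty)$, so $f=f_{k+1}$ near $x^k$. Also $f(x^k)-\mu^*\ge x^k/2\ge t_{k+1}$.

In the first case $\mu^k>f(x^k)\ge\mu^*+t_{k+1}$. In the second, $\mu^*\ge f_{k+1}(0)>\mu^k+t_{k+1}$. Thus each $\mu^k$ lies on the announced side of $\mu^*$, at distance at least $t_{k+1}$.

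Both functions $xf'(x)\pm\theta(f(x)-\mu^k)$ are strictly increasing for $x>0$. So the stationary point is unique, and every answer is the correct one for $f$. ∎

**7. Examples.** In each example $\mu^*=0$, and asymptotic relations refer to $e\to0$.

*Example 1.* Minimize $x_1+x_2^2$ subject to $x\ge0$, using $\psi$. Then $u=(1,2x_2)$ and $e^+=x_2^2$. By (9), $2x_2^{q+2}=x_1^{q+1}$. By (14), $x_1\sim qe/(p-q)$. Hence

$$e^+\sim2^{-2/(q+2)}\Big(\frac{q\,e}{p-q}\Big)^{2(q+1)/(q+2)} .$$

The general exponent in Propositions 3 and 4 is therefore exact, even for convex quadratic programs.

*Example 2.* Minimize $x$ subject to $x\ge0$ and $1-x\ge0$, using $\psi$. Here $u_1-u_2=1$ and $e^+=u_2\sim x^{q+1}$. For the problem of minimizing $x+x^2$ subject to $x\ge0$, every gauge gives $e^+=x^2$. In both problems $x$ has the exact order $e$, and strict complementarity holds. So the other two exponents in Proposition 3, and the exponent in Proposition 5, are exact.

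*Example 3.* Minimize $x_1+x_2^4$ subject to $x\ge0$, using $\Phi$. Then $x_1=4x_2^4$, and for small $e$ we have $\hat x=(0,\,x_2-4x_2^3)$. Thus $f(\hat x)\sim f(x)/5$, and $f(x)$ has the exact order $e$. Proposition 4 therefore fails for $\Phi$, and for the logarithmic barrier, which has the same trajectory.

*Example 4.* Minimize $x^2$ subject to $x\ge0$. Every gauge gives $e^+=\theta e/(2-\theta)$. So c) cannot be omitted.

**Final Conclusion.** Under a), b), c), the sum type iteration of Dumitru and Luban has order at least $2(q+1)/(q+2)$ on every convex program of class $C^2$, however degenerate. One quadratic program and a restoration step turn each minimizer into a feasible point as accurate as the bound (3) on the next lower estimate. The gauge $\Gamma_*$ raises the order of the lower bounds to 2, which no deterministic choice of $\mu$ can exceed on this class. By contrast, $\Phi$ converges only linearly when some constraint is inactive at a solution, and Huard's method converges only linearly on every problem of the class.

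## REFERENCES

1. Aravkin, A. Y., Burke, J. V., Drusvyatskiy, D., Friedlander, M. P., Roy, S. — *Level-set methods for convex optimization*, Math. Programming 174, 2019.
2. Auslender, A., Cominetti, R., Haddou, M. — *Asymptotic analysis for penalty and barrier methods in convex and linear programming*, Math. Oper. Res. 22, 1997.
3. Barbara, A., Crouzeix, J.-P. — *Concave gauge functions and applications*, Z. Oper. Res. 40, 1994.
4. Dumitru, V., Luban, F. — *Convex optimization by the unconstrained multiplicative barrier function method*, An. Şt. Univ. "Al. I. Cuza" Iaşi, Informatică 35, 1989.
5. Fiacco, A. V., McCormick, G. P. — *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.
6. Hoffman, A. J. — *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49, 1952.
7. Huard, P. — *Resolution of mathematical programming with nonlinear constraints by the method of centres*, in Nonlinear Programming (J. Abadie, ed.), 1967.
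8. Iri, M., Imai, H. — *A multiplicative barrier function method for linear programming*, Algorithmica 1, 1986.
9. Lam, S., Li, D., Zhang, S. — *Value estimation approach to the Iri-Imai method for constrained convex optimization*, J. Optim. Theory Appl. 125, 2005.
10. Lootsma, F. A. — *Convergence rates of quadratic exterior penalty-function methods for solving constrained-minimization problems*, Philips Res. Rep. 29, 1974.
11. Luo, Z.-Q., Tseng, P. — *On the convergence rate of dual ascent methods for linearly constrained convex minimization*, Math. Oper. Res. 18, 1993.
12. Mifflin, R. — *Rates of convergence for a method of centers algorithm*, J. Optim. Theory Appl. 18, 1976.
13. Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T. — *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080.
14. Nesterov, Yu., Tunçel, L. — *Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems*, SIAM J. Optim. 26, 2016.
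15. Pshenichnyi, B. N. — *The Linearization Method for Constrained Optimization*, Springer, 1994.
16. Radzik, T. — *Newton's method for fractional combinatorial optimization*, Proc. 33rd IEEE FOCS, 1992.
17. Schaible, S. — *Fractional programming II: On Dinkelbach's algorithm*, Management Sci. 22, 1976.
18. *Minimax-optimal root finding for monotone concave functions*, arXiv:2612.46638.
19. Zhang, S. — *Convergence property of the Iri-Imai algorithm for some smooth convex programming problems*, J. Optim. Theory Appl. 82, 1994.
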